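\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\operatorname{E}}
\newcommand{\Prob}{\operatorname{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}

\begin{document}

\title{How many Ornstein--Uhlenbeck traits reveal the deep branching order of a Yule tree?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We observe $d$ traits in $n$ species whose phylogeny is an unobserved Yule tree with unit speciation rate. The traits evolve independently as stationary Ornstein--Uhlenbeck processes with known parameters and a common adaptation rate $\alpha>0$. We ask how large $d$ must be to infer the branching order of three randomly chosen species. The threshold $d_n^*$ is $(\ln n)^{1+\alpha}$ for $\alpha<0.5$, $(\ln n)^{7/2}$ for $\alpha=0.5$, and $n^{4\alpha-2}$ for $\alpha>0.5$. If $d=o(d_n^*)$, no method does asymptotically better than a blind guess. If $d$ exceeds $d_n^*$ by a suitable power of $\ln d_n^*$, a polynomial time procedure based on sample means recovers almost all triples and almost all pairwise divergence times.
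\end{abstract}

\noindent Keywords: Conditioned Yule process, Kesten--Stigum threshold, martingales, Ornstein--Uhlenbeck process, phylogenetics, tree reconstruction

\section{Introduction}

Comparative studies of continuous traits usually treat the phylogeny in one of two ways. Most take it as given and fit a model, often the Ornstein--Uhlenbeck process \cite{Han}, along its branches. Tree-free methods instead average over a random tree. Bartoszek and Sagitov \cite{BS} took the second route for one Ornstein--Uhlenbeck trait on a Yule tree. Their limit theorems for the sample mean, and their confidence intervals for the optimum, change form when the adaptation rate $\alpha$ crosses half the speciation rate. The same transition occurs for branching particle systems \cite{AM}, and for maximum likelihood on a known tree \cite{AHR}.

A question lies between these two approaches. Traits carry information about the tree, so that with enough of them the phylogeny is no longer unknown. How many are needed? Estimation of a Yule tree from continuous traits was proposed by Edwards \cite{Edw}; see also \cite{Fel}. Two typical species diverged close to the root, so most entries of the phylogenetic covariance matrix are determined by the oldest splits. We therefore ask for the branching order and the divergence times of randomly chosen species.

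The amount of data needed for tree reconstruction is well understood when all edge lengths lie in a fixed compact subinterval of $(0,\infty)$. For discrete characters, under various further assumptions, $O(\ln n)$ characters suffice if every edge is shorter than the Kesten--Stigum critical length \cite{Mos,DMR,MHR,Roch}. The closest result to ours is that of Mossel, Roch and Sly \cite{MRS} for Gaussian characters on balanced trees. They recover the whole tree from $O(\ln^2n)$ characters below the critical length, and show that some power of $n$ is needed above it.

A Yule tree satisfies none of these assumptions on edge lengths. For every $\alpha$, a positive proportion of its edges exceed the critical length, and it has arbitrarily short edges as well. Methods that dispense with bounds on edge lengths \cite{MosF,DMR2} return a forest from which the deep parts of the tree are removed, and their guarantees reach the root of a Yule tree only with polynomially many characters.

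In this paper we find the required number of traits for every $\alpha>0$, up to a power of the logarithm of that number. We assume that the traits are independent and stationary, with known parameters and a common $\alpha$. There are three regimes, with the same boundary as in \cite{BS}. For $\alpha\le0.5$ a power of $\ln n$ suffices, but this power is always larger than one. It increases from $1$ to $3/2$ as $\alpha$ goes from $0$ to $0.5$, and it jumps to $7/2$ at $\alpha=0.5$.

Section \ref{Smain} states the model and the theorem. Section \ref{Stree} collects properties of the Yule tree, and Section \ref{Slow} proves the lower bound. Section \ref{Smeans} introduces the reconstruction procedure and controls the sample means that it uses. Section \ref{Sup} completes the proof of the upper bound.

Our procedure alternates between grouping species and estimating ancestral values. This scheme is due to Mossel \cite{Mos}, and its implementation by linear averages appears in \cite{Roch,MRS}. The difficulty is that the groups are chosen from the same data that are then averaged. In \cite{MRS} a fresh block of order $\ln n$ characters is used at each level of the tree. For $\alpha<0.5$ that would cost more than all the traits we have. We reuse the same traits throughout, and bound the selection bias by a martingale running from each tip towards the root (Lemma \ref{Lgain}). The lower bound applies the standard second moment method for mixtures to the point of attachment of a single long edge.

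\section{The model and main results}\label{Smain}

Time is measured backwards from the present and is called height. We use the tree model of \cite{Ger,BS}.

\begin{definition}
The Yule $n$-tree starts at height $0$ with $n$ lineages labelled $1,\ldots,n$. While there are $m\ge2$ lineages, a merger occurs at rate $m$ and joins a uniformly chosen pair. We prolong the last lineage indefinitely. The height at which tips $i$ and $j$ merge is denoted by $\tau_{ij}$.
\end{definition}

Given the tree, $d$ independent traits evolve from the past to the present as stationary Ornstein--Uhlenbeck processes with adaptation rate $\alpha>0$. At a split the two daughter lineages continue independently. We assume that $\alpha$ is known, as are the optimum and the stationary variance of each trait. After standardization, every point $u$ of the tree carries a vector $X_u\in\mathbb R^d$. These vectors form a centred Gaussian Markov field with
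\[
\operatorname{Cov}[X_u,X_v]=e^{-\alpha\,\mathrm{dist}(u,v)}I_d .
\]
Only the values $Y_1,\ldots,Y_n$ at the tips are observed.

The \emph{shape} of a triple of tips is the pair among them that merges first. Let $\mathrm{Acc}_n(d)$ be the supremum, over all estimators of the rooted tree, of the expected proportion of triples whose shape is correct. A fixed binary tree attains $1/3$. Put
\[
d_n^*=\begin{cases}
(\ln n)^{1+\alpha}, & 0<\alpha<0.5,\\
(\ln n)^{7/2}, & \alpha=0.5,\\
n^{4\alpha-2}, & \alpha>0.5.
\end{cases}
\]

\begin{theorem}\label{T}
In the model above, fix $\alpha>0$ and let $n\to\infty$ with $d=d_n$.

(i) If $d=o(d_n^*)$, then $\mathrm{Acc}_n(d)\to1/3$. Moreover, no function of the data identifies the shape of $\{1,2,3\}$ with probability greater than $1/3+o(1)$.

(ii) If $d\ge d_n^*(\ln d_n^*)^{24+\alpha}$, then $\mathrm{Acc}_n(d)\to1$. This is achieved by a tree that is computed in $O(n^2d\ln n)$ operations, and whose merger heights satisfy $\hat\tau_{12}-\tau_{12}\to0$ in probability.
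\end{theorem}

The estimator in (ii) treats the labels symmetrically. Hence it recovers all but a vanishing proportion of the interspecies correlations $e^{-2\alpha\tau_{ij}}$ with vanishing relative error.

The exponents have the following informal explanation. The lineage of a typical tip meets other lineages at rate $2$. Its longest edge therefore has length about $\frac12\ln\ln n$, and the squared correlation across this edge is $(\ln n)^{-\alpha}$. The clade below the edge has polynomially many possible points of attachment, and choosing among them takes information of order $\ln n$. This gives $(\ln n)^{1+\alpha}$. At $\alpha=0.5$, the tips on either side of the edge explain only a fraction of order $1/\ln n$ of the ancestral variance, which costs two more factors of $\ln n$. For $\alpha>0.5$ the bottleneck is at the root, where the means of sister clades have correlation of order $n^{1-2\alpha}$.

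\begin{remark}
For speciation rate $\lambda$, replace $\alpha$ by $\alpha/\lambda$. Part (i) remains true when parameters are unknown, but our proof of part (ii) uses their values. We have not tried to optimize the power of $\ln d_n^*$, and we do not know whether $d/d_n^*\to\infty$ is enough. The tuning constants in Section \ref{Smeans} are chosen for the asymptotic analysis and are not meant for practical use.
\end{remark}

Throughout we write
\[
H=\ln n,\qquad L=\ln\ln n .
\]
The letter $c$ denotes constants that depend only on $\alpha$, and $n$ is assumed large. ``With high probability'' means with probability tending to one.

\section{The Yule $n$-tree seen from a random tip}\label{Stree}

An \emph{$s$-clade} is a class of tips for the relation $\tau_{ij}\le s$. We regard it as a subtree whose top is the common ancestor of these tips at height $s$. Let $N(s)$ be the number of $s$-clades.

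Let $\tau^{(N)}$ be the merger height of two given tips in the Yule $N$-tree. By \cite[Lemmas 3.3 and 3.4]{BS},
\begin{equation}\label{Lap}
\E e^{-2\tau^{(N)}}\le\frac2{N-1},\qquad
\E e^{-y\tau^{(N)}}=O(N^{-y}\ln N)\quad\text{for }0<y\le1 .
\end{equation}
It is also shown there that two given tips of the Yule $n$-tree separate at the $k$th split from the root with probability $\frac{2(n+1)}{(n-1)(k+1)(k+2)}$. The sum over $k\ge m$ is at most $2/(m+1)$, so
\begin{equation}\label{distinct}
\Prob(\text{two of the tips }1,2,3\text{ have merged when }m\text{ lineages remain})\le\frac6{m+1}.
\end{equation}

We shall use the coalescent point process representation \cite{Pop,Ger,LS}. Let $E_l$, $l\in\mathbb Z$, be independent standard exponential variables. The \emph{infinite comb} is the tree with tips $\mathbb Z$ and $\tau_{ij}=\max_{i\le l<j}E_l$ for $i<j$. The \emph{$n$-comb} is its restriction to $n$ consecutive tips, which are then labelled $1,\ldots,n$ at random.

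A \emph{Yule tree of height $s$} is a unit rate pure birth tree grown from one lineage for time $s$. It has the law of the comb on the tips $1,2,\ldots$, stopped at the first $E_l>s$ \cite{LS}. The number of its $j$-clades is geometric with mean $e^{s-j}$. Given this number, they are independent Yule trees of height $j$.

\begin{lemma}\label{Lcomb}
Every event $A$ concerning the tree and the traits satisfies
\[
\Prob_{\mathrm{Yule}\ n\text{-}\mathrm{tree}}(A)^2\le2\Prob_{n\text{-}\mathrm{comb}}(A).
\]
\end{lemma}

\begin{proof}
In both models the labelled sequence of mergers is uniform and independent of the waiting times. With $m$ lineages the merger rate is $m$ in the first model and $m-1$ in the second. The likelihood ratio is therefore $n\exp(-\max_{1\le l<n}E_l)$. This is $n$ times the minimum of $n-1$ uniform variables, so its second moment is less than $2$. Apply the Cauchy--Schwarz inequality.
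\end{proof}

Thus tightness, and statements that hold with high probability, pass from the $n$-comb to the Yule $n$-tree.

\begin{lemma}\label{Lspine}
(a) In the infinite comb, the lineage of tip $0$ meets other lineages at the points of a Poisson process of rate $2$. Given these heights, the attached subtrees are independent Yule trees of those heights.

(b) Consider a property of a tip within its $s$-clade. The probability that tip $0$ has it equals $e^{-s}$ times the expected number of tips that have it in a Yule tree of height $s$.

(c) The $s$-clade of a random tip of the $n$-comb coincides with its $s$-clade in the infinite comb, except with probability at most $2e^s/n$.

(d) The two merger heights of a random triple of the $n$-comb, minus $H$, converge jointly in law to two finite and almost surely distinct variables.

(e) With high probability the $n$-comb satisfies
\begin{gather}
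\tfrac12ne^{-s}\le N(s)\le2ne^{-s}\quad\text{for all }s\le2H/3,\label{count}\\
|G|\le3He^k\quad\text{for all integers }0\le k\le H\text{ and all $k$-clades }G.\label{size}
\end{gather}
\end{lemma}

\begin{proof}
On each side of $0$, the record values of the $E_l$ form a unit Poisson process. The block that follows a record $t$ is a comb stopped at the first value above $t$. This gives (a). Part (b) is the size-biasing formula for a stationary renewal process. In (c), the clade crosses a given end of the window with probability $n^{-1}\sum_{i=1}^n(1-e^{-s})^i\le e^s/n$. In (d), the two heights are the maxima of the $E_l$ over two disjoint intervals with lengths of order $n$, and the Gumbel limit applies to each.

The variable $N(s)-1$ is binomial with parameters $(n-1,e^{-s})$. Chebyshev's inequality on a grid of mesh $1/4$, together with monotonicity, gives \eqref{count}. Finally, a given tip starts a $k$-clade of more than $3He^k$ tips with probability at most $en^{-3}$, which gives \eqref{size}.
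\end{proof}

\section{Proof of Theorem \ref{T} (i)}\label{Slow}

By exchangeability of the labels, it is enough to prove the assertion about $\{1,2,3\}$. We begin with a bound of Nash-Williams type on the information that a clade carries about its ancestor. See \cite{AHR} for the connection with electrical networks.

\begin{lemma}\label{Lprec}
Fix the tree and a point $v$ at height $h$, with $N_v(s)$ descendant lineages at height $s$. The tip values below $v$ are a linear function of a statistic
\[
O_v=X_v+\pi_v^{-1/2}\zeta_v
\]
and of a vector of residuals. Here $\zeta_v$ is standard normal, and $\zeta_v$, the residuals, and the field at $v$ and outside its subtree are independent. For $0<z\le h$,
\begin{equation}\label{prec}
\pi_v\le\frac1{2\alpha z^2}\int_0^ze^{-2\alpha(h-s)}N_v(s)\,ds .
\end{equation}
\end{lemma}

\begin{proof}
For each trait, the tip values equal $e^{-\alpha h}X_v$ plus independent Gaussian noise with covariance $\Sigma_{ij}=e^{-2\alpha\tau_{ij}}-e^{-2\alpha h}$. Let $O_v$ be the generalized least squares estimator of $X_v$. The independence statements are then standard, and $\pi_v^{-1}=e^{2\alpha h}\min\beta^{\mathsf T}\Sigma\beta$, where the minimum is over weights with $\sum_i\beta_i=1$. Two applications of the Cauchy--Schwarz inequality give
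\[
\beta^{\mathsf T}\Sigma\beta
=\int_0^h2\alpha e^{-2\alpha s}\sum_{s\text{-clades }G}\Big(\sum_{i\in G}\beta_i\Big)^2ds
\ge\int_0^z\frac{2\alpha e^{-2\alpha s}}{N_v(s)}\,ds
\ge\frac{2\alpha z^2}{\int_0^ze^{2\alpha s}N_v(s)\,ds}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T} (i) for $\alpha>0.5$]
Fix $m$. Let $h=H+O_P(1)$ be the height at which the number of lineages drops to $m$, and condition on the labelled forest up to $h$. The tree above $h$ is an independent Yule $m$-tree on the roots $v$ of this forest. It affects the data only through $(O_v)$. For each trait this vector has covariance $\Gamma+\Pi^{-1}$, where $\Gamma$ is the correlation matrix of the $X_v$ and $\Pi=\operatorname{diag}(\pi_v)$.

Compare this law with the one having covariance $\Pi^{-1}$, which does not involve the upper tree. If $y_1,\ldots,y_m\ge0$ are the eigenvalues of $\Pi^{1/2}\Gamma\Pi^{1/2}$, the relative entropy for $d$ traits is
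\[
\frac d2\sum_i\big(y_i-\ln(1+y_i)\big)\le\frac d4\Big(\sum_v\pi_v\Big)^2=O_P(dn^{2-4\alpha})=o_P(1).
\]
Here we used \eqref{prec} with $z=1$. By Pinsker's inequality, the data are asymptotically independent of the upper tree given the forest. If the tips $1,2,3$ lie below different roots, their shape is uniform given the forest. By \eqref{distinct}, the success probability is at most $1/3+6/(m+1)+o(1)$. Let $m\to\infty$.
\end{proof}

For the rest of this section let $\alpha\le0.5$. Choose $\omega\to\infty$ with $\omega\le L$ and $\omega d/d_n^*\to0$, and put $\ell=L/2-\ln\omega$. Follow the lineage of tip $1$ upwards to the first edge whose lower end $t$ is at least $H/3$ and whose length exceeds $\ell$. Let $h$ be its upper end, and let $D$ be the set of tips below it.

In the infinite comb, each successive edge is longer than $\ell$ with probability $\omega^2/H$, so $h=H/3+o_P(H)$. By Lemmas \ref{Lcomb} and \ref{Lspine}, the following holds with high probability in the Yule $n$-tree: the edge exists, $h\le2H/3$, the tips $2$ and $3$ are not in $D$, and \eqref{count} holds for $s\le h$. We work on this event.

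Let $\cF$ record the history strictly below $h$, the value of $h$, and the fact that the lineage of tip $1$ merges there. The event just described belongs to $\cF$. There are $N\ge n^{1/3}/2$ other lineages, and we denote their points at height $h$ by $v=1,\ldots,N$. Let $V$ be the one that tip $1$ joins, and let $\cU$ be the tree above $h$. By the strong Markov property, given $\cF$, the point $V$ is uniform and $\cU$ is an independent Yule $N$-tree.

Apply Lemma \ref{Lprec} to the tips of $D$, with the top of the long edge as their ancestor. Call the resulting precision $\pi$, and normalize the statistic to have unit variance:
\[
Z=\rho X_V+\sqrt{1-\rho^2}\,\zeta,\qquad
\rho^2=\frac\pi{1+\pi}\le\min(\pi,e^{-2\alpha\ell}).
\]
The bound by $e^{-2\alpha\ell}$ holds because $Z$ depends on $X_V$ only through the value at the lower end of the edge.

Given $(\cF,\cU)$, the joint law of $(X_v)$ and the tips outside $D$ does not depend on $V$. Let $\hat X_v$ be the conditional expectation of $X_v$ given these tips. For a single trait, let $\Gamma$ and $R$ be the covariance matrices of $(X_v)$ and $(\hat X_v)$. Let $\Pi=\operatorname{diag}(\pi_v)$, computed without $D$. Then $R=\Gamma(\Gamma+\Pi^{-1})^{-1}\Gamma\preceq\Gamma\Pi\Gamma$.

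The conditional covariance $\Gamma-R$ has nonnegative entries. Indeed, the precision matrix of the field on the nodes of the tree and the points $v$ has nonpositive off-diagonal entries, so its principal submatrices have nonnegative inverses. Thus
\begin{equation}\label{R}
R_{vv'}\le\Gamma_{vv'},\qquad R_{vv}\le\sum_{v'}\Gamma_{vv'}^2\pi_{v'} .
\end{equation}

\begin{lemma}\label{Lweak}
We have $d\rho^2R_{VV}/H\to0$ in probability.
\end{lemma}

\begin{proof}
For $\alpha<0.5$, use $R_{VV}\le1$ and $\rho^2\le e^{-2\alpha\ell}\le\omega H^{-\alpha}$.

Let $\alpha=0.5$, and take $z=H/3$ in \eqref{prec}. By \eqref{count}, $N^{-1}\sum_v\pi_v\le12/H$. Hence, by \eqref{R} and \eqref{Lap},
\[
\E[R_{VV}\mid\cF]\le\big(1+(N-1)\E e^{-2\tau^{(N)}}\big)\frac{12}H\le\frac{36}H .
\]

To bound $\pi$ we may work in the infinite comb. Let $t_i$ be the merger heights on the lineage of the tip, and put $\Lambda=\sum_{t_i\le t}e^{t_i-t}\ge1$. Given the $t_i$, the expected number of ancestors of $D$ at a height $s\le H/3$ is at most $1+\Lambda e^{t-s}\le2\Lambda e^{t-s}$. By \eqref{prec}, the conditional mean of $\pi$ is at most $6\Lambda e^{-\ell}/H$.

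The points below $H/3$ contribute at most $2$ to $\E\Lambda$. Given the number of the remaining points up to $t$, the gaps between them are independent exponentials of rate $2$, conditioned to be at most $\ell$. Their contribution to $\E\Lambda$ is therefore bounded by a geometric series with ratio $2/3+o(1)$.

It follows that $\pi=O_P(\omega H^{-3/2})$, and so $d\rho^2R_{VV}/H=O_P(\omega dH^{-7/2})$.
\end{proof}

\begin{lemma}\label{Lpost}
Let $\cG$ be generated by $\cF$, $\cU$ and all the data. For any $(\cF,\cU)$-measurable set $S\subset\{1,\ldots,N\}$,
\[
\Prob(V\in S\mid\cG)-|S|/N\to0\quad\text{in probability.}
\]
\end{lemma}

\begin{proof}
Condition on $(\cF,\cU)$. The residuals in $D$ carry no information about $V$ and can be ignored. Given $V=v$ and the tips outside $D$, the vector $Z$ is normal with mean $\rho\hat X_v$ and covariance $(1-\rho^2R_{vv})I_d$. Let $f_v$ be its density relative to the standard normal law. Let $Q$ be the law under which the tips outside $D$ keep their distribution and $Z$ is an independent standard normal vector.

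The data have density $N^{-1}\sum_vf_v$ relative to $Q$, and the posterior of $V$ is proportional to $f_v$. So the conditional mean of $|\Prob(V\in S\mid\cG)-|S|/N|$ is at most $\Delta(S)+\Delta(\{1,\ldots,N\})$, where
\[
\Delta(S)=\E_Q\Big|N^{-1}\sum_{v\in S}(f_v-1)\Big| .
\]

For one trait, Mehler's formula gives
\[
f_v=\sum_{k\ge0}\big(\rho\sqrt{R_{vv}}\big)^k\,\psi_k\big(\hat X_v/\sqrt{R_{vv}}\big)\,\psi_k(Z),
\]
where $\psi_k$ are the orthonormal Hermite polynomials. Hence for $d$ traits
\[
\E_Q[f_vf_{v'}]=(1-\rho^2R_{vv'})^{-d}.
\]

Let $\cV=\{v:d\rho^2R_{vv}\le\alpha H/10\}$. For $v,v'\in\cV$, the number $y=\rho^2R_{vv'}$ satisfies $y\le1/2$, $y\le\Gamma_{vv'}$ and $dy\le\alpha H/10$. Therefore $(1-y)^{-d}-1\le2d\,n^{\alpha/5}\Gamma_{vv'}$, and for every $S$
\[
\Delta(S)\le2\Big(1-\frac{|\cV|}N\Big)+\Big(2d\,n^{\alpha/5}N^{-2}\sum_{v,v'}\Gamma_{vv'}\Big)^{1/2}.
\]
The first term tends to zero in probability by Lemma \ref{Lweak}, since $V$ is uniform. By \eqref{Lap}, the mean of $N^{-2}\sum\Gamma_{vv'}$ given $\cF$ is $O(N^{-\alpha})=O(n^{-\alpha/3})$. As $d\le H^{7/2}$, the second term also tends to zero.
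\end{proof}

\begin{proof}[Proof of Theorem \ref{T} (i) for $\alpha\le0.5$]
Fix $m$. Number at random the lineages present when $m$ remain, and include this numbering in $\cU$. Let $A_i$ be the number of the ancestor of tip $i$. When there are $r\ge m$ lineages, let $p^{(r)}_a$ be the proportion that descend from lineage $a$.

In forward time, $p^{(r)}$ is the martingale of proportions in a P\'olya urn. Put $r_0=\lceil n^{1/4}\rceil$ and $p=p^{(r_0)}$. Martingale convergence gives $\sup_{r\ge r_0}|p^{(r)}-p|\to0$ in probability.

Let $\cH$ be generated by the data, by $p$, and by the tree that joins the $m$ numbered lineages. On the event on which we are working, $\cG$ determines all of these, and also $A_2$ and $A_3$. Apply Lemma \ref{Lpost} to the set $S$ of descendants of lineage $a$, for which $|S|/N=p_a^{(N)}$. This yields
\[
\Prob(A_1=a\mid\cH,A_2,A_3)-p_a\to0\quad\text{in }L^1 .
\]
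By symmetry the same holds with the three tips permuted. Successive conditioning gives
\[
\Prob(A_1=a_1,A_2=a_2,A_3=a_3\mid\cH)-p_{a_1}p_{a_2}p_{a_3}\to0\quad\text{in }L^1 .
\]
Thus, given $\cH$, the six assignments of the tips $1,2,3$ to any three distinct lineages are asymptotically equally likely. Each shape arises from two of them. By \eqref{distinct}, any $\cH$-measurable guess is correct with probability at most $1/3+6/(m+1)+o(1)$. Let $m\to\infty$.
\end{proof}

\section{Sample means of adaptively chosen clusters}\label{Smeans}

By Lemma \ref{Lcomb}, we may prove part (ii) for the $n$-comb. Put
\begin{gather*}
K=\Big\lfloor H-\frac{\ln L}{2\alpha}\Big\rfloor,\qquad
x=\lceil L/2+2\ln L\rceil,\qquad w=L^{-2},\\
g_k=\sum_{j=0}^ke^{(2\alpha-1)j},\qquad a_k=e^2L^8g_k,\qquad b_k=e^{2\alpha x}a_k .
\end{gather*}
In the three regimes, $g_K$ is $O(1)$, $O(H)$ and $O(n^{2\alpha-1})$ respectively. After dropping surplus traits we may therefore assume that
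\[
d=\lceil g_K^2H^{1+\alpha}L^{21+4\alpha}\rceil .
\]
With $\varepsilon=60\sqrt{H/d}$, this gives
\begin{equation}\label{budget}
\varepsilon^2a_Kb_K=O(L^{-5}),\qquad Hb_K/d=O(L^{-13}/g_K).
\end{equation}
For a nonempty set $F$ of tips, define the rescaled sample mean
\[
Z_k(F)=\frac{e^{\alpha k}}{|F|\sqrt d}\sum_{i\in F}Y_i .
\]

\begin{definition}\label{Dalg}
We construct families $\cC_0,\ldots,\cC_K$ of disjoint sets of tips, called clusters. The candidates at level $0$ are the singletons. At level $k$ we proceed as follows.

(1) Let $\cC_k$ consist of the candidates $C$ with $|C|\ge we^{k-x}$ and $|Z_k(C)|^2\le b_k$. The other candidates are discarded for good.

(2) Call $C\in\cC_k$ a \emph{hub} if $|C|\ge we^k$ and $|Z_k(C)|^2\le a_k$.

(3) Link two clusters $C,C'\in\cC_k$ if at least one of them is a hub and
\[
\ip{Z_k(C)}{Z_k(C')}\ge e^{-2\alpha(1-1/(2L))}.
\]

(4) The candidates at level $k+1$ are the unions of the clusters in each connected component of the resulting graph.
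\end{definition}

Thus a cluster below a long edge can wait about $x$ levels for a hub to appear.

For the analysis we use a \emph{restricted} procedure, in which a link at level $k$ is suppressed unless both clusters lie in the same $(k+1)$-clade. It has the following locality property. Every cluster of $\cC_k$ lies in one $k$-clade $G$. Given the tree, the clusters inside $G$ up to level $k$ are determined by the Gram matrix of $(Y_i)_{i\in G}$. Lemma \ref{Llink} will show that the two procedures agree with high probability.

In this section we fix a tree satisfying \eqref{size}, and all estimates are uniform over such trees. For a $k$-clade $G$, let $\xi_G$ be $d^{-1/2}$ times the value of $X$ at its top. For $F\subset G$ put
\[
\gamma_k(F)=\ip{Z_k(F)}{\xi_G}.
\]
For a nonrandom $F$ this has mean $1$. Call $F\subset G$ \emph{admissible} if $F\in\cC_k$, or if $G$ contains at most $H$ clusters of $\cC_k$ and $F$ is a nonempty union of some of them.

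\begin{lemma}\label{Linner}
With high probability the following holds in the restricted procedure, for all $k\le K$. Every $k$-clade $G$ has $\big||\xi_G|^2-1\big|\le\varepsilon/6$. If distinct $k$-clades $G,G'$ merge at height $\tau$, and $F\subset G$ and $F'\subset G'$ are admissible, then
\[
\big|\ip{Z_k(F)}{Z_k(F')}-\gamma_k(F)\gamma_k(F')e^{-2\alpha(\tau-k)}\big|\le\varepsilon|Z_k(F)||Z_k(F')| .
\]
\end{lemma}

\begin{proof}
Put $\varepsilon_0=\varepsilon/6$, and abbreviate $\xi=\xi_G$, $Z=Z_k(F)$, $\gamma=\gamma_k(F)$, with primes for $G'$. We have $\Prob(|\chi^2_d/d-1|>\varepsilon_0)\le2e^{-d\varepsilon_0^2/8}\le2n^{-12}$. By polarization and a union bound, with high probability
\begin{equation}\label{gram}
\big||\xi|^2-1\big|\le\varepsilon_0,\qquad
\big|\ip\xi{\xi'}-e^{-2\alpha(\tau-k)}\big|\le\varepsilon_0
\end{equation}
for all $k$, $G$ and $G'$.

List the admissible subsets of each clade in lexicographic order. Fix a position in the list for $G$ and one in the list for $G'$. Write $Z=P+Z^\perp$, where $P=\gamma\xi/|\xi|^2$.

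Given $\xi$ and the field outside $G$, the law of $(Y_i)_{i\in G}$ is invariant under orthogonal maps that fix $\xi$. By locality, such maps do not change the list. Hence, conditionally also on $|Z^\perp|$, the vector $Z^\perp$ is uniform on a sphere in $\xi^\perp$. The spherical cap bound gives
\[
\Prob\big(|\ip{Z^\perp}{Z'}|>\varepsilon_0|Z||Z'|\big)\le2e^{-(d-1)\varepsilon_0^2/2}\le2n^{-12}.
\]
The same bound holds for $\ip P{Z'^\perp}$. Each list has at most $n$ entries, so there are at most $(K+1)n^4$ choices in all, and a union bound applies.

Finally,
\[
\ip Z{Z'}=\ip{Z^\perp}{Z'}+\ip P{Z'^\perp}+\gamma\gamma'\frac{\ip\xi{\xi'}}{|\xi|^2|\xi'|^2}.
\]
By \eqref{gram} and $|\gamma|\le|Z||\xi|$, the last term differs from $\gamma\gamma'e^{-2\alpha(\tau-k)}$ by at most $4\varepsilon_0|Z||Z'|$.
\end{proof}

The next lemma shows that about $\ln n$ rounds of selection do not bias any of the sample means. The idea is to write the bias as an average of errors attached to individual tips. So few tips have a large error that no cluster of the permitted size can be affected by them.

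\begin{lemma}\label{Lgain}
With high probability, in the restricted procedure, $|\gamma_k(C)-1|\le L^{-2}$ for all $k\le K$ and all $C\in\cC_k$.
\end{lemma}

\begin{proof}
For a tip $i$, let $G_j(i)$ be its $j$-clade and put $\xi_j^i=\xi_{G_j(i)}$. Let $Z_j^i=Z_j(C)$ if $i\in C\in\cC_j$, and let $Z_j^i=0$ if $i$ has been discarded. Define
\[
M_i(k)=|\xi_0^i|^2-1+\sum_{j=0}^{k-1}\ip{Z_j^i}{e^\alpha\xi_{j+1}^i-\xi_j^i}.
\]
If $C\in\cC_{j+1}$ is the union of clusters $C_u\in\cC_j$, then $Z_{j+1}(C)=e^\alpha\sum_u|C_u|Z_j(C_u)/|C|$. Induction on $k$ therefore gives
\begin{equation}\label{avg}
\gamma_k(C)-1=\frac1{|C|}\sum_{i\in C}M_i(k),\qquad C\in\cC_k .
\end{equation}

By locality, the field on the subtree $G_j(i)$ determines $Z_j^i$ and $M_i(j)$. The stationary Ornstein--Uhlenbeck process is reversible and the field is Markov. Hence, given the field on $G_j(i)$, the vector $e^\alpha\xi^i_{j+1}-\xi^i_j$ is centred normal with covariance $(e^{2\alpha}-1)I_d/d$.

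So $M_i$ is a martingale with conditionally Gaussian increments of variance at most $\kappa=e^{2\alpha}b_K/d$. For $j<k$,
\begin{equation}\label{azuma}
\Prob(|M_i(k)-M_i(j)|>y)\le2\exp\Big(-\frac{y^2}{2\kappa(k-j)}\Big).
\end{equation}
By a union bound and \eqref{budget}, with high probability, for all $i$ and all $j<k\le K$,
\begin{equation}\label{unif}
|M_i(0)|\le\varepsilon,\qquad
|M_i(k)-M_i(j)|\le2\sqrt{\kappa H(k-j)}\le c\sqrt{\frac{k-j}{L^{13}g_K}}.
\end{equation}
If $\alpha\ge0.5$, then $g_K\ge K$, and the lemma follows from \eqref{avg} and \eqref{unif}.

Let $\alpha<0.5$ and $s=\lceil L^2\rceil$. By \eqref{unif}, each $M_i$ changes by $O(L^{-5})$ over any $2s$ consecutive levels, and $|M_i(k)|\le\sqrt H$ throughout. This settles the case $k\le2s$.

Fix $k>2s$, and call a tip $i$ \emph{bad} if $|M_i(k-2s)|>L^{-2}/2$. By \eqref{budget}, \eqref{azuma} and the chi-square bound for $M_i(0)$, this has probability at most $e^{-L^8}$. Condition on the values of $X$ at height $k-s$. By Lemma \ref{Linner} we may assume that they all satisfy $|X|^2\le2d$.

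Whether $i$ is bad depends only on the field on $G_{k-2s}(i)$. The conditioning changes the law of the top value of this subtree from $N(0,I_d)$ to $N(rX,(1-r^2)I_d)$, where $r=e^{-\alpha s}$ and $X$ is the value at its ancestor. The likelihood ratio has second moment
\[
(1-r^4)^{-d/2}\exp\Big(\frac{r^2|X|^2}{1+r^2}\Big)\le2,
\]
because $d\le H^2$. By the Cauchy--Schwarz inequality, the conditional probability that $i$ is bad is at most $H^{-4}$.

The number of bad tips in a $k$-clade $G$ is a sum of conditionally independent terms, one for each $(k-s)$-clade $G'\subset G$. By \eqref{size}, its conditional mean is at most $3e^kH^{-3}$, and $\sum|G'|^2\le9H^2e^{2k-s}$. By Hoeffding's inequality, it exceeds $4e^kH^{-3}$ with probability at most
\[
\exp\big(-2e^s/(9H^8)\big)\le n^{-2}.
\]
With high probability this happens for no $k$ and no $G$.

Every $C\in\cC_k$ has at least $we^{k-x}\ge e^k/H$ tips, so the proportion of bad tips in it is at most $4H^{-2}$. Now \eqref{avg} gives $|\gamma_k(C)-1|\le L^{-2}/2+O(L^{-5})+4H^{-3/2}\le L^{-2}$.
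\end{proof}

Let $\Omega_n$ be the event on which the conclusions of Lemmas \ref{Linner} and \ref{Lgain} hold.

\begin{lemma}\label{Llink}
On $\Omega_n$, let $C,C'\in\cC_k$ lie in distinct $k$-clades that merge at height $\tau$. If $|Z_k(C)||Z_k(C')|\le\sqrt{a_Kb_K}$, then
\begin{equation}\label{acc}
\big|\ip{Z_k(C)}{Z_k(C')}-e^{-2\alpha(\tau-k)}\big|\le4L^{-2}.
\end{equation}
If one of the two clusters is a hub and $\tau\le k+1-1/L$, they are linked. Moreover, the restricted procedure coincides with that of Definition \ref{Dalg}.
\end{lemma}

\begin{proof}
The bound \eqref{acc} follows from the two preceding lemmas and \eqref{budget}. It applies whenever one of the clusters is a hub. The threshold for a link lies between $e^{-2\alpha}$ and $e^{-2\alpha(1-1/L)}$, at a distance of order $1/L$ from both. So the threshold is reached if $\tau\le k+1-1/L$, and it is not reached if $\tau>k+1$. In particular, no link is ever suppressed.
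\end{proof}

We next bound the norms of the sample means by a function of the tree alone. For a $k$-clade $G$ put $W(G)=e^{-k}|G|$. If $k\ge1$, its \emph{children} are the $(k-1)$-clades that it contains. Call $G$ \emph{crowded} if $W(G)$ or the number of its children exceeds $L^3$. Put $q(G)=2$ for $k=0$. For $k\ge1$ put
\begin{equation}\label{q}
q(G)=\theta(G)W(G)^2+\mu\sum_{\text{children }G'}q(G'),\qquad
\mu=(1+\varepsilon L^3)e^{2\alpha-2},
\end{equation}
where $\theta(G)=e^{2\alpha}b_k$ if $G$ is crowded, and $\theta(G)=2e^{2\alpha}$ otherwise.

\begin{lemma}\label{Lnorm}
On $\Omega_n$, let $k\le K$ and let $F$ be a nonempty union of level $k$ candidates in a $k$-clade $G$. Then $e^{-2k}|F|^2|Z_k(F)|^2\le q(G)$.
\end{lemma}

\begin{proof}
For $k=0$ this follows from Lemma \ref{Linner}. For $k\ge1$, the set $F$ is a union of clusters of $\cC_{k-1}$. Convexity gives $|Z_k(F)|^2\le e^{2\alpha}b_k$, which settles the crowded case.

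If $G$ is not crowded, it contains at most $L^3e^{x+1}/w\le H$ clusters of $\cC_{k-1}$. The nonempty intersections $F_u$ of $F$ with the children $G_u$ are therefore admissible. Put $y_u=e^{-(k-1)}|F_u|Z_{k-1}(F_u)$. By induction, $|y_u|^2\le q(G_u)$. Each $\gamma_{k-1}(F_u)$ is an average of values covered by Lemma \ref{Lgain}. Hence Lemma \ref{Linner} gives
\[
\ip{y_u}{y_{u'}}\le2W(G_u)W(G_{u'})+\varepsilon|y_u||y_{u'}|,\qquad u\ne u'.
\]
There are at most $L^3$ children, and their values of $W$ sum to $eW(G)$. Consequently
\[
e^{-2k}|F|^2|Z_k(F)|^2=e^{2\alpha-2}\Big|\sum_uy_u\Big|^2\le2e^{2\alpha}W(G)^2+\mu\sum_uq(G_u)\le q(G).\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{T} (ii)}\label{Sup}

It remains to show that a typical tip is never discarded. Call a $k$-clade $G$ \emph{regular} if $q(G)\le L^4g_k$.

\begin{lemma}\label{Lreg}
A Yule tree of integer height $k\le K$ is regular with probability at least $1-H^{-4}$.
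\end{lemma}

\begin{proof}
Write $\|U\|=(\E|U|^L)^{1/L}$. A geometric variable with mean $m$ has $p$th moment at most $(cpm)^p$ for $p\ge1$. A Yule tree $G'$ of height $j$ is crowded with probability at most $e^{-L^3/3}$. By the Cauchy--Schwarz inequality,
\[
\|\theta(G')W(G')^2\|\le cL^2\big(1+b_je^{-L^2/6}\big)\le cL^2(1+g_j/H).
\]
With $\theta=2$ at level $0$, the recursion \eqref{q} unfolds to
\[
q(G)=\sum_{j=0}^k\mu^{k-j}\sum_{j\text{-clades }G'\subset G}\theta(G')W(G')^2 .
\]
Apply Minkowski's inequality to each inner sum, conditionally on its number of terms. This gives
\[
\|q(G)\|\le cL^3\sum_{j=0}^k(e\mu)^{k-j}(1+g_j/H).
\]

If $\alpha<0.5$, then $e\mu\to e^{2\alpha-1}<1$ and $g_j$ is bounded. If $\alpha\ge0.5$, then $\varepsilon=O(H^{-5/4})$, so $(e\mu)^{k-j}\le2e^{(2\alpha-1)(k-j)}$. We also have $e^{(2\alpha-1)(k-j)}g_j\le g_k$. In both cases $\|q(G)\|\le cL^3g_k$. By Markov's inequality, $G$ fails to be regular with probability at most $(c/L)^L\le H^{-4}$.
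\end{proof}

\begin{definition}
The following three notions are defined together, by induction on the level.

(1) Level $j$ is a \emph{rescue} for tip $i$ if the lineage of $i$ merges, at a height in $(j,j+1-1/L]$, with the lineage of a good $j$-clade.

(2) Tip $i$ is \emph{$k$-safe} if its $j$-clades are regular for all $j\le k$, and any $x$ consecutive levels in $\{0,\ldots,k-1\}$ include a rescue for $i$.

(3) A $k$-clade $G$ is \emph{good} in either of two cases. The first is that $we^k\le1$ and $G$ contains a $k$-safe tip. The second is that, for some $j<k$, some $j$-clade in $G$ contains at least $we^k$ tips that are $k$-safe, and level $j$ is a rescue for these tips.
\end{definition}

These notions do not involve the traits. Whether a $k$-clade is good, and which of its tips are $k$-safe, depends only on that clade.

\begin{lemma}\label{Lsafe}
On $\Omega_n$, for every $k\le K$, each $k$-safe tip belongs to a cluster of $\cC_k$, and each good $k$-clade contains a hub of level $k$. If a $k$-safe tip has a rescue at level $j<k$, then its cluster $C$ satisfies $|Z_k(C)|^2\le e^{2\alpha(k-j)}a_k$.
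\end{lemma}

\begin{proof}
We use induction on $k$. At level $0$ every singleton is a hub.

Let $i$ be $k$-safe. Then it is $(k-1)$-safe, so it belongs to a candidate $C$ at level $k$. Let $r\le k$ be the first level at which the set $C$ was a candidate. If $j<k$ is a rescue for $i$, the induction hypothesis and Lemma \ref{Llink} show that the cluster of $i$ is linked at level $j$ to a hub in another $j$-clade. Hence $r\ge j+1$. In particular $r\ge k-x+1$, which is trivial when $k<x$.

If $r\ge1$, then $C$ contains a hub of level $r-1$, so $|C|\ge we^{r-1}$. This inequality also holds for $r=0$. The $r$-clade of $i$ is regular, so Lemma \ref{Lnorm} gives $|Z_r(C)|^2\le e^2L^4g_r/w^2=a_r$. Therefore
\[
|C|\ge we^{k-x},\qquad |Z_k(C)|^2\le e^{2\alpha(k-r)}a_k\le b_k .
\]
This proves that $C\in\cC_k$, and also the last assertion of the lemma.

Now let $G$ be a good $k$-clade. It contains a $k$-safe tip, so it is regular. It also contains a cluster of $\cC_k$ with at least $we^k$ tips. In the first case of the definition this is immediate. In the second case, the level $j$ clusters of the $k$-safe tips in question are all linked to one hub, so these tips stay together up to level $k$. By Lemma \ref{Lnorm}, this cluster has $|Z_k|^2\le L^4g_k/w^2\le a_k$. It is therefore a hub.
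\end{proof}

\begin{lemma}\label{Lprob}
Let $u_k$ be the probability that tip $0$ of the infinite comb is not $k$-safe. Let $p_k$ be the probability that a Yule tree of height $k$ is not good. Then $u_k\le L^{-3}$ and $p_k\le16/L$ for all $k\le K$.
\end{lemma}

\begin{proof}
Suppose that $p_j\le16/L$ for all $j<k$. Consider a subtree attached to the lineage of tip $0$ at a height in $(j,j+1-1/L]$. Its leftmost $j$-clade is good with probability $1-p_j$. By Lemma \ref{Lspine}(a) and Poisson thinning,
\begin{equation}\label{norescue}
\Prob(\text{none of $y$ given levels below $k$ is a rescue})\le e^{-2y(1-17/L)}.
\end{equation}
For $y=x\le L$ this is at most $e^{34}/(HL^4)$.

By Lemma \ref{Lspine}(b) and Lemma \ref{Lreg}, the $j$-clade of tip $0$ fails to be regular with probability at most $(\E W^2)^{1/2}H^{-2}\le2H^{-2}$. Summing over the levels gives
\[
u_k\le e^{34}L^{-4}+2(H+1)H^{-2}\le L^{-3}.
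\]

Let $G$ be a Yule tree of height $k$, and let $B$ be the number of its tips that are not $k$-safe. By Lemma \ref{Lspine}(b), $\E B=e^ku_k$, so $\Prob(B\ge we^k)\le1/L$. If $we^k\le1$, this already gives $p_k\le1/L$.

Otherwise $k>2\ln L$. The time from the top of $G$ to its first split is a standard exponential variable. Except with probability $3/L$, this split therefore occurs at a height $t\ge k-\ln L$ with $t-j\le1-1/L$, where $j=\lfloor t\rfloor$.

Given such a $t$, the leftmost $j$-clades of the two daughters are independent Yule trees of height $j$. Each of them has fewer than $2we^k$ tips with probability at most $2we^{k-j}\le2e/L$. Neither of them is good with probability $p_j^2$. Suppose that none of these failures occurs and that $B<we^k$. Then one of the two clades is good, and it provides a rescue for at least $we^k$ tips of the other that are $k$-safe. So $G$ is good, and
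\[
p_k\le\frac{4+4e}L+\frac{256}{L^2}\le\frac{16}L.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T} (ii)]
Run the procedure of Definition \ref{Dalg}, and keep those $C\in\cC_K$ for which
\[
|Z_K(C)|^2\le e^{\alpha x}a_K=\sqrt{a_Kb_K}.
\]
Apply single linkage to the kept clusters. That is, for $C\ne C'$, let $s(C,C')$ be the maximum, over chains of distinct kept clusters from $C$ to $C'$, of the smallest inner product between the vectors $Z_K$ of consecutive clusters.

For tips $i\in C$ and $j\in C'$, let $s_{ij}$ be $s(C,C')$ truncated to $[1/n,1]$. Put $s_{ij}=1$ for tips in the same kept cluster, and $s_{ij}=1/n$ if one of the tips is in no kept cluster. Then
\[
\hat\tau_{ij}=K-\frac{\ln s_{ij}}{2\alpha},\qquad i\ne j,
\]
is an ultrametric, and so it defines a rooted tree. The whole computation takes $O(n^2d\ln n)$ operations.

With high probability, \eqref{size} and $\Omega_n$ both hold. Suppose that kept clusters $C,C'$ lie in distinct $K$-clades that merge at height $\tau$. Since the true heights form an ultrametric, every chain from $C$ to $C'$ has a step between $K$-clades that merge at height at least $\tau$. Apply \eqref{acc} to this step, and also to the direct step from $C$ to $C'$. This gives
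\begin{equation}\label{final}
\big|s(C,C')-e^{-2\alpha(\tau-K)}\big|\le4L^{-2}.
\end{equation}

We have $e^K/n\to0$. By Lemma \ref{Lspine}(c), Lemma \ref{Lprob} and \eqref{norescue}, a random tip is with high probability $K$-safe and has a rescue at a level in $[K-x/2,K-1]$. By Lemma \ref{Lsafe}, it then belongs to a kept cluster.

By Lemma \ref{Lspine}(d), $\tau_{12}=H+O_P(1)$. Hence $\tau_{12}>K$ with high probability, and
\[
e^{-2\alpha(\tau_{12}-K)}=L^{-1}e^{O_P(1)}.
\]
Together with \eqref{final}, this shows that $\hat\tau_{12}-\tau_{12}\to0$ in probability. The same holds for the other two pairs in $\{1,2,3\}$. By Lemma \ref{Lspine}(d) again, the estimated shape of this triple is correct with high probability.

Lemma \ref{Lcomb} carries both conclusions over to the Yule $n$-tree. By exchangeability of the labels, the expected proportion of correct triples tends to one.
\end{proof}

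\begin{remark}
Most clades are small, and they are much easier to find than the shapes of typical triples; compare \cite{MosF}. Suppose only that $d/\ln n\to\infty$. By \eqref{gram} with $k=0$, single linkage on the tips then finds every clade whose stem runs between heights $h_1<h_2$ with $e^{-2\alpha h_1}-e^{-2\alpha h_2}>20\sqrt{H/d}$. In the infinite comb, this difference has the same law on $(0,1)$ for every node, so all but $o_P(n)$ clades are found. Thus for $\ln n\ll d\ll d_n^*$ one can recover almost all clades, while by Theorem \ref{T}(i) the branching order of three random species cannot be inferred better than by chance.
\end{remark}

\end{document}
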